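# An exponential trade-off in releasing projection for minimum-norm fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for the minimum-norm fixed point of a nonexpansive mapping $S:C\to C$ use the metric projection onto $C$ to remain in the domain of $S$. We determine, up to one logarithmic factor, how many of these projections can be exchanged for evaluations of $S$. We consider the worst case for deterministic algorithms in an infinite-dimensional real Hilbert space which see only projections, values of $S$ on $C$ and separating half-spaces. Let $\varepsilon$ be a small relative accuracy in the norm and in the residual, let $M\ge\varepsilon^{-3}$ evaluations be allowed, and put $L=\min\{\ln M,\varepsilon^{-1/2}\}$. We construct an algorithm with $O(1/(\varepsilon L))$ projections and prove that this is optimal within a factor $O(\ln(e/(\varepsilon L^2)))$. Thus polynomially many evaluations require $\varepsilon^{-1+o(1)}$ projections. The least possible number of projections is of order $\varepsilon^{-1/2}$, and attaining this order costs $\exp(\Theta(\varepsilon^{-1/2}))$ evaluations. The cost becomes polynomial if a nonexpansive extension of $S$ to the whole space can be evaluated.

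**MSC:** 47H09; 47J25; 65J15; 90C60

**Keywords:** minimization; minimum-norm fixed point; nonexpansive mapping; metric projection; oracle complexity

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $S:C\to C$ be a nonexpansive mapping with $\operatorname{Fix}(S)\neq\emptyset$. We ask how many projections onto $C$ are needed to approximate the fixed point $x^*$ determined by

$$\|x^*\|=\min_{x\in\operatorname{Fix}(S)}\|x\|. \tag{1.1}$$

There are two reasons for asking.

**Reason 1** Some fixed point of $S$ can be approximated without any projection, starting from one point of $C$, by the schemes of Browder [1] and Halpern [2]. To select $x^*$, however, one pulls the iterates towards the origin. If $0\notin C$, this may move them to points where $S$ is undefined. The usual remedy is the iteration

$$x_{n+1}=P_C\big[(1-\alpha_n)Sx_n\big], \tag{1.2}$$

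in which every evaluation of $S$ is followed by a projection.

**Reason 2** A projection may be far more expensive than an evaluation of $S$. Several methods have been designed to avoid it, so it is useful to know how much of it can be avoided by any method at all.

We first recall the earlier approaches. Projected schemes for (1.1) and related problems were studied by Yang *et al.* [3] and by Yao and Liou [4]. He and Zhu [5] and He and Yang [6] proposed computing boundary points of $C$ instead of projections. Yao, Liou and Kang [7] added an equilibrium constraint, given by a bifunction $F$ and an inverse-strongly monotone mapping $A$, and released $P_C$ by means of the iteration

$$x_{n+1}=\mu Sx_n+(1-\mu)T_r\big[(1-\alpha_n)x_n-rAx_n\big], \tag{1.3}$$

where $T_r$ is the resolvent of $F$. These papers concern strong convergence. The sharp order $1/n$ for the fixed point residual is known from Sabach and Shtern [8], Lieder [9] and Park and Ryu [10], but these estimates do not separate projections from evaluations.

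Separate counts have been studied in convex optimization. Mahdavi *et al.* [11] use a single projection when $C$ is given by a regular functional constraint. Other methods replace projection by linear minimization over $C$; see Juditsky and Nemirovski [12] and Hough [13]. Garber [14] proves lower bounds for sparse projections with arbitrarily many first-order calls between them.

The closest work to ours is that of Thekumparampil *et al.* [15], who reduce the number of projections in nonsmooth convex minimization from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$. Their method evaluates the objective outside the feasible set. The sliding method of Lan and Ouyang [16] has the same requirement when the constraint is treated as a smooth penalty. Hence these methods do not apply to a mapping given only on $C$.

**Remark 1.1** If $F=0$ and $A=0$, then the problem of [7] is (1.1) and $T_r=P_C$. In this basic case (1.3) still projects once per step. Our lower bound shows that, up to logarithmic factors, no deterministic conversion with polynomially many evaluations needs fewer projections than (1.2) in the worst case. In particular, it bounds the number of resolvent calls needed for the problem of [7].

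We call $x\in C$ an *$\varepsilon$-solution* of (1.1) if

$$\|x-Sx\|\le\varepsilon\|x^*\|\quad\text{and}\quad\|x\|\le(1+\varepsilon)\|x^*\|. \tag{1.4}$$

Such points converge strongly to $x^*$ as $\varepsilon\to0$. With $x_0=P_C0$ and a constant $\alpha_n$ of order $\varepsilon$, the contraction principle shows that (1.2) finds one in $O(\varepsilon^{-1}\ln(2/\varepsilon))$ steps.

Let $N(\varepsilon,M)$ be the least number of projections with which a deterministic algorithm can guarantee an $\varepsilon$-solution using at most $M$ evaluations. The model is made precise in Section 2. We prove that, if $\dim H=\infty$, $\varepsilon$ is small and $M\ge\varepsilon^{-3}$, then

$$\frac{K_1}{\varepsilon L\,\ln\big(e/(\varepsilon L^2)\big)}\le N(\varepsilon,M)\le\frac{K_2}{\varepsilon L},\qquad L=\min\{\ln M,\varepsilon^{-1/2}\}, \tag{1.5}$$

with absolute constants $K_1,K_2>0$. So projections can be traded only against the *logarithm* of the number of evaluations, and the trade ends at order $\varepsilon^{-1/2}$. We also show that the exponential cost is caused by the restriction of $S$ to $C$: it disappears when a nonexpansive extension to $H$ is available.

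The upper bound uses Nesterov's acceleration [17] in the feasible form of Auslender and Teboulle [18], a reflected term like that of Malitsky and Tam [19], and a relative error test like that of Solodov and Svaiter [20]. Acceleration of this kind normally needs a gradient, and $I-S$ need not be one. The new point is that monotonicity suffices when the resolvent parameters are roughly halved at every step.

The lower bound uses the resisting oracle and the shifted coordinates of Nemirovski and Yudin [21]. It confines the algorithm to the convex hull of earlier answers, as is done for linear oracles in, *e.g.*, [22]. Its new ingredient is a monotone operator built from running minima.

## 2 Preliminaries

A mapping $S$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ on its domain. In this case $I-S$ is monotone and $2$-Lipschitz continuous. The metric projection satisfies

$$\langle v-P_Cv,\,P_Cv-z\rangle\ge0,\quad\forall v\in H,\ z\in C. \tag{2.1}$$

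An *instance* is a pair $(C,S)$ as in (1.1). An *algorithm* is any deterministic rule which chooses its next call, or its output, from the answers received so far. It may make two kinds of calls, at arbitrary points $q\in H$.

- A *projection* returns $P_Cq$.
- An *evaluation* returns $Sq$ if $q\in C$. Otherwise it returns some closed half-space which contains $C$ but not $q$.

Thus an attempt to evaluate $S$ outside $C$ is permitted and even gives information. Nothing else, such as an interior point of $C$, is supplied. We define $N(\varepsilon,M)$ as the least $N$ for which some algorithm outputs an $\varepsilon$-solution after at most $N$ projections and $M$ evaluations, for every instance and all correct answers. This number is nonincreasing in $M$.

The first two lemmas are classical.

**Lemma 2.1** ([23]) *Let $S:C\to C$ be nonexpansive. If $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

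**Lemma 2.2** ([24]) *If $B:H\to H$ is continuous and monotone, then $I+B$ is bijective and $(I+B)^{-1}$ is nonexpansive.*

**Lemma 2.3** *If $x_n$ is an $\varepsilon_n$-solution and $\varepsilon_n\to0$, then $x_n\to x^*$ strongly.*

*Proof* The sequence is bounded. By Lemma 2.1, each weak cluster point is a fixed point of norm at most $\|x^*\|$, so it equals $x^*$. Hence $x_n\rightharpoonup x^*$. Since $\limsup\|x_n\|\le\|x^*\|$, the convergence is strong. □

The next lemma computes Browder's approximants without leaving the domain.

**Lemma 2.4** *Let $S:C\to C$ be nonexpansive, $y\in C$, $\tau\ge1$ and $0<\eta\le\frac12$. Put*

$$p_0=y,\qquad p_{i+1}=\frac{y+\tau Sp_i}{1+\tau},\qquad m=\Big\lceil(1+\tau)\ln\frac{4\tau}{\eta}\Big\rceil .$$

*Define $\operatorname{Res}_S(y,\tau,\eta):=(x,g)$, where $x=p_m\in C$ and $g=\tau(x-Sx)$. This takes $m+1$ evaluations, all at points of $C$, and the following hold:*

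(i) $\|x+g-y\|\le\eta\|g\|$;

(ii) $(1-\eta)\|g\|^2\le\langle g,y-z\rangle$, *and hence* $\|g\|\le2\|y-z\|$, *for all* $z\in\operatorname{Fix}(S)$;

(iii) $\|x-z\|\le\|y-z\|+\tau\|z-Sz\|$ *for all* $z\in C$.

*Proof* Let $d=x+g-y=(1+\tau)(p_m-p_{m+1})$. The iteration contracts with factor $\tau/(1+\tau)$, so

$$\|d\|\le e^{-m/(1+\tau)}\tau\|y-Sy\|\le\tfrac{\eta}{4}\|y-Sy\|.$$

Moreover, $\|y-Sy\|\le\|x-Sx\|+2\|x-y\|\le3\|g\|+2\|d\|$. Since $\eta\le\frac12$, these two estimates give (i).

If $Sz=z$, monotonicity gives $0\le\langle g,x-z\rangle=\langle g,y-z\rangle-\|g\|^2+\langle g,d\rangle$, which implies (ii). Finally, (iii) follows by induction from

$$(1+\tau)\|p_{i+1}-z\|\le\|y-z\|+\tau\|p_i-z\|+\tau\|Sz-z\|.\qquad\square$$

The last lemma provides the operator used for the lower bound.

**Lemma 2.5** *Let $\varphi:\mathbb R\to[0,\infty)$ be convex and nonincreasing. For $u\in\mathbb R^n$, put $m_k=\min_{i\le k}u_i$ and*

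$$\pi_1(u)=\varphi(m_1),\qquad\pi_k(u)=\varphi(m_k)-\varphi(m_{k-1}),\quad2\le k\le n.$$

*Then $\pi:\mathbb R^n\to[0,\infty)^n$ is continuous and $-\pi$ is monotone.*

*Proof* Only monotonicity needs proof. Take $u,u'\in\mathbb R^n$, with running minima $m,m'$. If $\pi_k(u)>0$, then $u_k=m_k$. Therefore $\langle\pi(u),u\rangle=\langle\pi(u),m\rangle$, while $\langle\pi(u),u'\rangle\ge\langle\pi(u),m'\rangle$. The same holds with $u$ and $u'$ exchanged, so

$$\langle\pi(u)-\pi(u'),u-u'\rangle\le\langle\pi(u)-\pi(u'),m-m'\rangle. \tag{2.2}$$

Let $\varphi'_+$ be the right derivative of $\varphi$, and set

$$\xi_k=m_k-m_k',\qquad\alpha_k=-\int_0^1\varphi'_+\big(sm_k+(1-s)m_k'\big)\,ds,\qquad\xi_0=\alpha_0=0.$$

Then $\varphi(m_k)-\varphi(m_k')=-\alpha_k\xi_k$. Both $m_k$ and $m'_k$ are nonincreasing in $k$, so $0\le\alpha_{k-1}\le\alpha_k$ by convexity. The right side of (2.2) therefore equals

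$$\sum_{k=1}^n\big(\alpha_{k-1}\xi_{k-1}\xi_k-\alpha_k\xi_k^2\big)\le\frac12\sum_{k=1}^n\big(\alpha_{k-1}\xi_{k-1}^2-\alpha_k\xi_k^2\big)=-\frac12\alpha_n\xi_n^2\le0.\qquad\square$$

## 3 Main results

We construct the algorithm first, then prove the lower bound, and finally treat mappings with a known extension. Throughout, $0<\varepsilon\le1$.

Given $\lambda\in(0,1]$, write

$$t_k=\frac{k(k+1)}2,\qquad\beta=\frac1{56},\qquad\gamma_k=1+\beta\lambda t_k .$$

A *block* of length $l$ starts from a point $c_0\in C$, with $\bar c_0=c_0$ and $g_0=0$. For $k=1,\dots,l$, it performs the step

$$\begin{cases}y_k=(t_{k-1}\bar c_{k-1}+kc_{k-1})/t_k,\\ (x_k,g_k)=\operatorname{Res}_S\big(y_k,\tau_k,\tfrac1{7l}\big),\quad\tau_k=2^{\,l-k+1}t_k/\varepsilon,\\ v_k=\big(\gamma_{k-1}c_{k-1}-\beta k(2g_k-g_{k-1})\big)/\gamma_k,\\ c_k=P_Cv_k,\\ \bar c_k=(t_{k-1}\bar c_{k-1}+kc_k)/t_k.\end{cases} \tag{3.1}$$

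Each $y_k$ is a convex combination of points of $C$, so (3.1) is well defined. We put

$$\Phi_k=\|\bar c_k\|+\|\bar c_k-x_k\|\ge\|x_k\|.$$

**Algorithm 3.1** Fix an integer $L$ with $1\le L\le\varepsilon^{-1/2}$. For $\lambda=1,\frac12,\frac14,\dots$, as long as $\lambda\ge\varepsilon/3$, run $\lceil336/(\lambda l^2)\rceil$ blocks of length $l=\min\{L,\lceil\lambda^{-1/2}\rceil\}$. The first block starts from $P_C0$, and each later block starts from the last point $c_l$ of its predecessor. Select a block with the least value of $\Phi_l$ and output its point $x_l$.

The analysis uses only the first, third and fifth lines of (3.1), together with the following properties of a block:

(C1) $\|x_k+g_k-y_k\|\le\|g_k\|/(7l)$;

(C2) the vectors $a_k:=2^kg_k/t_k$ satisfy $\langle a_k,x_k-x^*\rangle\ge0$ and, for $k\ge2$, $\langle a_k-a_{k-1},x_k-x_{k-1}\rangle\ge0$;

(C3) $\langle v_k-c_k,c_k-x^*\rangle\ge0$.

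For (3.1), property (C1) is Lemma 2.4(i) and (C3) is (2.1). Property (C2) holds because $a_k=2^{l+1}\varepsilon^{-1}(I-S)x_k$, with a factor independent of $k$. This is the purpose of our choice of $\tau_k$.

Two propositions lead to the first theorem.

**Proposition 3.2** *If a block satisfies* (C1)-(C3), *then for $1\le m\le l$,*

$$\gamma_m\|c_m-x^*\|^2+(\gamma_m-1)\Big(\frac{\Phi_m^2}{1+\lambda}-\|x^*\|^2\Big)\le\|c_0-x^*\|^2. \tag{3.2}$$

*Proof* All sums run over $1\le k\le m$, and terms with the factor $t_0=0$ are omitted. Put

$$\tilde g_k=2g_k-g_{k-1}=2^{1-k}(t_ka_k-t_{k-1}a_{k-1}),\qquad\xi_k=x_k-x^*,\qquad s_k=t_k\langle a_k,\xi_k\rangle,$$

with $s_0=0$. Expanding the inner product gives

$$\langle t_ka_k-t_{k-1}a_{k-1},\,t_k\xi_k-t_{k-1}\xi_{k-1}\rangle=t_kt_{k-1}\langle a_k-a_{k-1},\xi_k-\xi_{k-1}\rangle+k(s_k-s_{k-1}).$$

By (C2), the first term on the right is nonnegative and $s_k\ge0$. Since $k2^{1-k}$ is nonincreasing, summation by parts yields

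$$\sum\langle\tilde g_k,\,t_k\xi_k-t_{k-1}\xi_{k-1}\rangle\ge\sum k2^{1-k}(s_k-s_{k-1})\ge0.$$

Let $r_k=\bar c_k-x_k$. Then $t_k\xi_k-t_{k-1}\xi_{k-1}=k(c_k-x^*)-(t_kr_k-t_{k-1}r_{k-1})$. Hence

$$2\sum k\langle\tilde g_k,c_k-x^*\rangle\ge2\sum\langle\tilde g_k,\,t_kr_k-t_{k-1}r_{k-1}\rangle=t_m\|r_m\|^2+\sum E_k, \tag{3.3}$$

where

$$E_k=k\|\tilde g_k\|^2+t_{k-1}\|r_{k-1}-\tilde g_k\|^2-t_k\|r_k-\tilde g_k\|^2.$$

Next we estimate $E_k$. Put $b_k=r_k-g_k$ and $\Delta_k=g_k-g_{k-1}$. Young's inequality gives

$$\begin{aligned}\|r_k-\tilde g_k\|^2&=\|b_k-\Delta_k\|^2\le\tfrac87\|\Delta_k\|^2+8\|b_k\|^2,\\ \|r_{k-1}-\tilde g_k\|^2&=\|b_{k-1}-2\Delta_k\|^2\ge\tfrac{24}7\|\Delta_k\|^2-6\|b_{k-1}\|^2\quad(k\ge2).\end{aligned}$$

We have $t_k\le3t_{k-1}$ for $k\ge2$, and $\Delta_1=\tilde g_1/2$. It follows that

$$\sum E_k\ge\frac57\sum\|\tilde g_k\|^2-14\sum t_k\|b_k\|^2. \tag{3.4}$$

Now $b_k=\frac k{t_k}(c_k-c_{k-1})-(x_k+g_k-y_k)$. Using (C1), $k^2\le2t_k$ and $t_k\le l^2$, we get

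$$t_k\|b_k\|^2\le4\|c_k-c_{k-1}\|^2+\tfrac2{49}\|g_k\|^2.$$

Also, $g_k=(\tilde g_k+g_{k-1})/2$ gives $2\|g_k\|^2\le\|\tilde g_k\|^2+\|g_{k-1}\|^2$, so $\sum\|g_k\|^2\le\sum\|\tilde g_k\|^2$. Thus (3.3) and (3.4) imply

$$2\sum k\langle\tilde g_k,c_k-x^*\rangle\ge t_m\|r_m\|^2-56\sum\|c_k-c_{k-1}\|^2. \tag{3.5}$$

On the other hand, $\gamma_k(v_k-c_k)=\gamma_{k-1}(c_{k-1}-c_k)-\beta\lambda kc_k-\beta k\tilde g_k$. So (C3) can be rewritten as

$$\begin{aligned}\gamma_k\|c_k-x^*\|^2&+\gamma_{k-1}\|c_k-c_{k-1}\|^2+\beta\lambda k\big(\|c_k\|^2-\|x^*\|^2\big)\\&+2\beta k\langle\tilde g_k,c_k-x^*\rangle\le\gamma_{k-1}\|c_{k-1}-x^*\|^2.\end{aligned}$$

Sum these inequalities and use (3.5), $\gamma_{k-1}\ge1=56\beta$ and $\sum k\|c_k\|^2\ge t_m\|\bar c_m\|^2$. The result is

$$\gamma_m\|c_m-x^*\|^2+\beta\lambda t_m\big(\|\bar c_m\|^2+\lambda^{-1}\|r_m\|^2-\|x^*\|^2\big)\le\|c_0-x^*\|^2.$$

By the Cauchy-Schwarz inequality, $\Phi_m^2\le(1+\lambda)(\|\bar c_m\|^2+\lambda^{-1}\|r_m\|^2)$. This proves (3.2). □

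**Proposition 3.3** *Suppose that blocks satisfying* (C1)-(C3) *are run according to the schedule of Algorithm 3.1. Then:*

(i) *all points $c_k,\bar c_k,y_k$ lie within distance $\|x^*\|$ of $x^*$;*

(ii) *the selected block satisfies $\Phi_l\le(1+\varepsilon)\|x^*\|$;*

(iii) *the total number of steps is at most $4044/(\varepsilon L)$.*

*Proof* We have $\|P_C0-x^*\|\le\|x^*\|$, and (3.2) implies

$$\gamma_m\|c_m-x^*\|^2\le\|c_0-x^*\|^2+(\gamma_m-1)\|x^*\|^2.$$

Induction over the blocks and convexity give (i).

If $x^*=0$, then $\bar c_k=y_k=0$ by (i). Properties (C1) and (C2) then force $g_k=x_k=0$, so (ii) holds. Let $x^*\ne0$, and suppose that every block has $\Phi_l>(1+\varepsilon)\|x^*\|$. Put

$$D(c)=\varepsilon+\frac{\|c-x^*\|^2}{\|x^*\|^2}.$$

Since $(1+\varepsilon)^2/(1+\lambda)-1\ge\varepsilon-\lambda$, inequality (3.2) gives

$$D(c_l)-\lambda\le\gamma_l^{-1}\big(D(c_0)-\lambda\big).$$

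Here $\gamma_l\ge1+\lambda l^2/112$. So the product of the factors $\gamma_l$ over the blocks with a given $\lambda$ is at least $4$. Consequently, if $D\le3\lambda$ before these blocks, then $D\le3\lambda/2$ after them. Initially $D\le2$ and $\lambda=1$, so this applies to every $\lambda$ in turn. The last $\lambda$ satisfies $\lambda/2<\varepsilon/3$. We end with $D<\varepsilon$, which is impossible. This proves (ii).

The number of steps with a given $\lambda$ is at most

$$l+\frac{336}{\lambda l}\le\frac{338}{\sqrt\lambda}+\frac{336}{\lambda L}.$$

Over the values of $\lambda$ used, $\sum\lambda^{-1}\le6/\varepsilon$ and $\sum\lambda^{-1/2}\le6/\sqrt\varepsilon\le6/(\varepsilon L)$. This gives (iii). □

We can now state the upper bound.

**Theorem 3.4** *Let $H$ be any real Hilbert space, and let $L$ be an integer with $1\le L\le\varepsilon^{-1/2}$. For every instance, Algorithm 3.1 outputs an $\varepsilon$-solution. It uses at most $4045/(\varepsilon L)$ projections and $O(2^L\varepsilon^{-2}\ln(2/\varepsilon))$ evaluations, all at points of $C$. The implied constant is absolute.*

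*Proof* Proposition 3.3(ii) gives $\|x_l\|\le(1+\varepsilon)\|x^*\|$. By Lemma 2.4(ii) and Proposition 3.3(i),

$$\|x_l-Sx_l\|=\frac{\|g_l\|}{\tau_l}\le\frac{2\|x^*\|}{\tau_l}\le\varepsilon\|x^*\|.$$

There is one projection in each step and one at the start. Since $t_k\le2^k$, we have $\tau_k\le2^{L+1}/\varepsilon$. So each step takes $O(2^L\varepsilon^{-1}L\ln(2/\varepsilon))$ evaluations. Proposition 3.3(iii) now gives both counts. □

We turn to the lower bound. Let $\dim H=\infty$, let $M\ge3$ be an integer, and put

$$L=\min\{\ln M,\varepsilon^{-1/2}\},\qquad w=\Big\lceil\log_2\frac2{\varepsilon L^2}\Big\rceil,\qquad n=\Big\lfloor\frac1{4096\,\varepsilon L}\Big\rfloor. \tag{3.6}$$

We build instances with $n$ unknown directions, of which each projection makes only $w$ more accessible. Assume $n\ge1$, so that $\varepsilon\le1/4096$, and set

$$\delta=32\varepsilon,\qquad\sigma=\frac1{\sqrt{8L}},\qquad\rho=\frac\delta{8n},\qquad\kappa=\frac{2\ln M}\delta,\qquad\omega=\frac\delta{2M}.$$

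These choices give

$$\frac{n\delta^2}{\sigma^2}\le2\varepsilon,\qquad2^{2-w}\sigma^2\delta\le\rho,\qquad4\kappa\delta\sigma^2=1\ \text{ if }w\ge2. \tag{3.7}$$

For the last relation, note that $w\ge2$ forces $L<\varepsilon^{-1/2}$ and hence $L=\ln M$.

We apply Lemma 2.5 to $\varphi(s)=\omega\max\{e^{\kappa(\delta-s)}-1,0\}$. This function vanishes on $[\delta,\infty)$ and satisfies

$$\varphi(\delta/2)\ge\delta/4,\qquad\varphi(s)-\varphi(s')\le\kappa\big(\varphi(s)+\omega\big)(s'-s)\quad\text{for }s\le s'. \tag{3.8}$$

Given orthonormal vectors $e_0,\dots,e_n$, define, for $x\in H$ and $1\le k\le n$,

$$h(x)=\langle x,e_0\rangle-1,\qquad z_k(x)=\langle x,e_k\rangle,\qquad u_k(x)=h(x)+\sigma z_k(x)+k\rho,$$

and let

$$Bx=-\sum_{k=1}^n\pi_k\big(u(x)\big)(e_0+\sigma e_k).$$

Since $\langle e_0+\sigma e_k,x-x'\rangle=u_k(x)-u_k(x')$, Lemma 2.5 shows that $B$ is continuous and monotone. By Lemma 2.2, $R=(I+B)^{-1}$ is a nonexpansive mapping on $H$.

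For $s\ge0$ and integers $0\le j\le n-w$, consider the closed convex sets

$$\begin{aligned}Y&=\{x:0\le h(x)\le\delta,\ z_k(x)\ge0\text{ for all }k\},\\ W(j,s)&=\big\{x\in Y:z_{j+i}(x)\le2^{1-i}\sigma\big(h(x)+s\big)\text{ for }1\le i\le w,\ \ z_k(x)=0\text{ for }k>j+w\big\}.\end{aligned}$$

**Proposition 3.5** *For $x\in Y$, we have $Rx\in Y$ and $\|Rx-x\|\le1$. Moreover, if $s+\omega\le\delta$, then $R$ maps $W(j,s)$ into $W(j,s+\omega)$.*

*Proof* Write $h,z_k$ for the coordinates of $x$. Write $h^+,z_k^+,u_k^+$ for those of $Rx$, and let $m_k^+=\min_{i\le k}u_i^+$ and $\pi_k=\pi_k(u^+)$. The equation $Rx=x-BRx$ gives

$$\Delta:=h^+-h=\sum_k\pi_k=\varphi(m_n^+),\qquad z_k^+=z_k+\sigma\pi_k. \tag{3.9}$$

Thus $h^+\ge0$ and $z_k^+\ge0$. If $\Delta>0$, then $h^+\le m_n^+<\delta$. Hence $Rx\in Y$ and $\|Rx-x\|\le2\Delta\le2\delta\le1$.

Now let $x\in W(j,s)$, and put $a=h^++s+\omega\le2\delta$. We show by induction that

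$$z_{j+i}^+\le2^{1-i}\sigma a,\quad1\le i\le w. \tag{3.10}$$

For $i=1$, this follows from $\pi_{j+1}\le\Delta$. Suppose that it holds for some $i<w$, and let $k=j+i$. For every $k'>k$, we have $u_{k'}^+\ge h^++k\rho=u_k^+-\sigma z_k^+$. Therefore $m_k^+-m_n^+\le\sigma z_k^+$. By (3.7) and (3.8),

$$\pi_{k+1}\le\varphi(m_n^+)-\varphi(m_k^+)\le\kappa(\Delta+\omega)\sigma z_k^+\le2^{-i}(\Delta+\omega).$$

So $z_{k+1}^+\le2^{-i}\sigma(h+s)+2^{-i}\sigma(\Delta+\omega)=2^{-i}\sigma a$, which proves (3.10).

Finally, (3.10) and (3.7) give $\sigma z_{j+w}^+\le\rho$. Thus $u_k^+\ge u_{j+w}^+$ for all $k>j+w$. For these $k$ the running minimum does not change, so $\pi_k=0$ and $z_k^+=0$. □

To stop the algorithm from guessing new points of $C$, we cut $Y$ by half-spaces whose normals point almost entirely in unused directions. Put

$$\nu=\min\{\varepsilon,2^{-w}\sigma\omega\},\qquad\theta=\frac\nu{2\sqrt M}.$$

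A *configuration* consists of $e_0,\dots,e_n$ and at most $M$ half-spaces

$$\Pi_i=\big\{x:\langle f_i,x\rangle\ge\theta(\langle d_i,x\rangle-b_i)\big\},$$

each containing $e_0$. Here $b_i\in\mathbb R$, $\|d_i\|=1$, and the vectors $e_0,\dots,e_n,f_1,f_2,\dots$ are orthonormal. With a configuration we associate

$$C=Y\cap\bigcap_i\Pi_i,\qquad S=P_CR|_C .$$

**Proposition 3.6** *For every configuration, $(C,S)$ is an instance and $\|Sx-Rx\|\le\nu$ for all $x\in C$. No $\varepsilon$-solution of this instance is orthogonal to $e_n$.*

*Proof* Let $\zeta=2\theta\sum_if_i$, so that $\|\zeta\|\le\nu\le1$. For $x\in C$ and $p\in\operatorname{span}\{e_0,\dots,e_n\}$, we claim that

$$\|p\|\le1\ \text{ and }\ x+p\in Y\quad\Longrightarrow\quad x+p+\zeta\in C. \tag{3.11}$$

Indeed, adding $\zeta$ does not affect membership of $Y$. Adding $p+\zeta$ to $x$ raises the left side of the inequality defining $\Pi_i$ by $2\theta$, and the right side by at most $2\theta$.

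By Proposition 3.5, we may take $p=Rx-x$ in (3.11). Then $Rx+\zeta\in C$, so $\|Sx-Rx\|\le\nu$.

Next take $x=e_0$ and $p=(\delta/\sigma)\sum_{k=1}^ne_k$. By (3.7), $\|p\|^2\le2\varepsilon$. So $\hat x=e_0+p+\zeta$ belongs to $C$. Since $u_k(\hat x)\ge\delta$ for all $k$, we have $B\hat x=0$ and $S\hat x=\hat x$. Thus $(C,S)$ is an instance, and

$$\|x^*\|\le\sqrt{1+2\varepsilon}+\nu\le1+2\varepsilon.$$

Suppose that $x$ is an $\varepsilon$-solution with $z_n(x)=0$. Then

$$h(x)\le\|x\|-1\le(1+\varepsilon)(1+2\varepsilon)-1\le\delta/8.$$

In the notation of (3.9),

$$m_n^+\le u_n^+\le h(x)+(1+\sigma^2)\Delta+n\rho\le\delta/4+2\Delta.$$

If $\Delta\le\delta/8$, this gives $\Delta=\varphi(m_n^+)\ge\varphi(\delta/2)\ge\delta/4$, which is absurd. So $\|Rx-x\|\ge\Delta>4\varepsilon$. It follows that $\|Sx-x\|>3\varepsilon\ge\varepsilon\|x^*\|$, contrary to (1.4). □

This leads to the lower bound.

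**Theorem 3.7** *Let $\dim H=\infty$ and $M\ge3$, and let $L$ and $w$ be given by* (3.6). *Then*

$$N(\varepsilon,M)\ge\frac1{4096\,\varepsilon Lw}-2 .$$

*Proof* Suppose that an algorithm succeeds with $M$ evaluations and $N$ projections, where $N$ is smaller than the stated bound. Then $(N+1)w<n$. We answer its calls while modifying a configuration, which initially has no half-spaces.

Suppose that $N'$ projections and $M'$ evaluations have been answered. Put $j=N'w$, and call the vectors $e_k$ with $k>j+w$ *hidden*. Note that $e_n$ is always hidden. Let $Q$ be the convex hull of $e_0$ and all points returned so far. We maintain the following properties, which hold at the start.

(a) Every answer given is correct for the current instance. In particular, $Q\subset C$.

(b) $Q\subset W(j,2M'\omega)$.

(c) The hidden vectors are orthogonal to all earlier call points and to all $d_i$.

By (a), the algorithm respects its budgets throughout this process.

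Let $q$ be the next call point. Let $V$ be the span of $e_0,\dots,e_{j+w}$, the set $Q$, the earlier call points and all $f_i,d_i$. This space is finite-dimensional and orthogonal to the hidden vectors. Since $\dim H=\infty$, there is an orthogonal transformation $U$ which fixes $V$ pointwise and maps each hidden vector to a vector orthogonal to $q$. Replace every $e_k$ by $Ue_k$. The instance becomes $(UC,USU^{-1})$, and (a)-(c) are preserved. So we may assume that $q$ is orthogonal to the hidden vectors.

If a point $y$ is orthogonal to the hidden vectors, then so is $P_Cy$. Indeed, deleting the hidden components of a point of $C$ keeps it in $C$ and does not increase its distance from $y$. We now distinguish three cases.

*Case 1: the call is a projection.* We return $P_Cq$. This point and all points of $Q$ lie in $Y$ and have $z_k=0$ for $k>j+w$. Hence they lie in $W(j+w,2M'\omega)$, as (b) requires.

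*Case 2: the call is an evaluation and $q\in Q$.* We return $Sq=P_CRq$. Put $s=2M'\omega$. Since $M'<M$, we have $s+2\omega\le\delta$. Proposition 3.5 gives $Rq\in W(j,s+\omega)$. Hence $Sq$ lies in $Y$ and has no hidden components. By Proposition 3.6 and the choice of $\nu$, for $1\le i\le w$,

$$z_{j+i}(Sq)\le2^{1-i}\sigma\big(h(Sq)+\nu+s+\omega\big)+\nu\le2^{1-i}\sigma\big(h(Sq)+s+2\omega\big).$$

Thus $Sq\in W(j,s+2\omega)$, and (b) is preserved.

*Case 3: the call is an evaluation and $q\notin Q$.* Put

$$d=\frac{q-P_Qq}{\|q-P_Qq\|},\qquad b=\langle d,P_Qq\rangle.$$

Then $\langle d,x\rangle\le b<\langle d,q\rangle$ for all $x\in Q$, and $d$ is orthogonal to the hidden vectors. Choose a unit vector $f$ orthogonal to $V$, to $q$ and to all $e_k$. The half-space

$$\Pi=\{x:\langle f,x\rangle\ge\theta(\langle d,x\rangle-b)\}$$

contains $Q$ but not $q$. We add it to the configuration and return it.

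Properties (b) and (c) clearly persist, so it remains to check (a). The mapping $R$ is unchanged. Every point returned earlier has the form $P_Cy$ and lies in $Q\subset\Pi$, so it also equals $P_{C\cap\Pi}y$. Every point at which a value of $S$ was returned lies in $Q$, so it is still in the domain. The half-spaces returned earlier remain valid because the domain has only become smaller.

When the algorithm outputs a point $x$, we apply the orthogonal transformation once more, with $x$ in place of $q$. We obtain an instance for which all answers are correct and $x\perp e_n$. By Proposition 3.6, $x$ is not an $\varepsilon$-solution. This contradiction proves the theorem. □

Together, the two theorems give the trade-off announced in the introduction.

**Theorem 3.8** *Let $\dim H=\infty$. There are absolute constants $K_1,K_2,\varepsilon_0>0$ such that* (1.5) *holds for all $0<\varepsilon\le\varepsilon_0$ and all integers $M\ge\varepsilon^{-3}$. In particular, the following hold for deterministic algorithms as $\varepsilon\to0$.*

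(i) *For fixed $p\ge3$ and $M=\lceil\varepsilon^{-p}\rceil$, the number $N(\varepsilon,M)$ lies between constant multiples of $\varepsilon^{-1}/\ln^2(1/\varepsilon)$ and $\varepsilon^{-1}/\ln(1/\varepsilon)$.*

(ii) *For fixed $a\in(\frac12,1)$, the least $M$ with $N(\varepsilon,M)\le\varepsilon^{-a}$ is $\exp(\varepsilon^{a-1+o(1)})$.*

(iii) *We have $N(\varepsilon,M)\ge K_1\varepsilon^{-1/2}$ for every $M$. For fixed $K\ge K_2$, the least $M$ with $N(\varepsilon,M)\le K\varepsilon^{-1/2}$ is $\exp(\Theta(\varepsilon^{-1/2}))$.*

*Proof* Put $s=L\sqrt\varepsilon\in(0,1]$. Then $w\le2\ln(e/s^2)$, so $\varepsilon Lw=O(\sqrt\varepsilon)$ uniformly in $M$. For small $\varepsilon$, the term $-2$ in Theorem 3.7 can therefore be absorbed. This gives the lower bound in (1.5).

For the upper bound, run Algorithm 3.1 with the parameter $\lfloor L/4\rfloor$, which is at least $L/8$ for small $\varepsilon$. By Theorem 3.4, it uses $O(1/(\varepsilon L))$ projections and $O(M^{1/4}M^{2/3}\ln M)$ evaluations. The latter number is at most $M$ when $\varepsilon$ is small.

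Statements (i) and (ii) follow by substitution in (1.5) and the monotonicity of $N(\varepsilon,M)$ in $M$. If $\ln M\ge\varepsilon^{-1/2}$, then (1.5) reads $K_1\varepsilon^{-1/2}\le N(\varepsilon,M)\le K_2\varepsilon^{-1/2}$. By monotonicity, this gives the first assertion of (iii) and the upper estimate in the second.

Conversely, let $N(\varepsilon,M)\le K\varepsilon^{-1/2}$. Then $M\ge\varepsilon^{-3}$ by (i), and (1.5) gives $s\ln(e/s^2)\ge K_1/K$. So $s$ is bounded below by a positive constant depending only on $K$. Since $\ln M\ge s\varepsilon^{-1/2}$, this proves (iii). □

Every nonexpansive mapping on $C$ has a nonexpansive extension to $H$, for example $SP_C$. Our last theorem shows that being able to *evaluate* an extension removes the exponential cost in Theorem 3.8(iii). The algorithm follows the principle of [15, 16], and we do not optimize the polynomial.

**Theorem 3.9** *Let $H$ be any real Hilbert space. Suppose that a nonexpansive mapping $\bar S:H\to H$ with $\bar S|_C=S$ can be evaluated at every point. Then an $\varepsilon$-solution can be found with $O(\varepsilon^{-1/2})$ projections and $O(\varepsilon^{-5}\ln(2/\varepsilon))$ evaluations of $\bar S$.*

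*Proof* Let $L=\lfloor(2/\varepsilon)^{1/2}\rfloor$ and $T=1600L\varepsilon^{-4}$. Follow the schedule of Algorithm 3.1 with accuracy $\varepsilon/2$, but replace the second and fourth lines of (3.1), respectively, by

$$\begin{aligned}&x_k=P_Cy_k,&&g_k=y_k-x_k,\\ &(p_k,q_k)=\operatorname{Res}_{\bar S}(v_k,T,1/T),&&c_k=v_k-(1-1/T)q_k .\end{aligned}$$

Then (C1) is trivial, (C2) follows from (2.1), and (C3) follows from Lemma 2.4(ii) applied on $H$. By Proposition 3.3, there are $O(\varepsilon^{-1/2})$ steps, and the selected block has $\Phi_l\le(1+\varepsilon/2)\|x^*\|$. Each step takes one projection and $O(T\ln T)$ evaluations, which gives the stated counts.

Consider the selected block. We have $\|g_k\|\le\|y_k-x^*\|\le\|x^*\|$, and hence

$$\|v_k-x^*\|\le(1+3\beta k)\|x^*\|\le2L\|x^*\|.$$

Lemma 2.4 gives $\|q_k\|\le4L\|x^*\|$ and $\|c_k-p_k\|\le2\|q_k\|/T$. Therefore

$$\|c_k-\bar Sc_k\|\le\frac{5\|q_k\|}T\le\xi\|x^*\|,\qquad\xi:=\frac{\varepsilon^4}{80}.$$

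It follows that $\|c_k-\bar S\bar c_l\|\le\|c_k-\bar c_l\|+\xi\|x^*\|$. Since $\|c_k-\bar c_l\|\le2\|x^*\|$, we obtain

$$\|\bar c_l-\bar S\bar c_l\|^2=\sum_{k=1}^l\frac k{t_l}\big(\|c_k-\bar S\bar c_l\|^2-\|c_k-\bar c_l\|^2\big)\le5\xi\|x^*\|^2=\frac{\varepsilon^4}{16}\|x^*\|^2 .$$

Finally, compute $(x,g)=\operatorname{Res}_{\bar S}(x_l,2/\varepsilon,1/2)$, which does not change the order of the counts. Since $x_l\in C$ and $\bar S(C)\subset C$, we have $x\in C$. By Lemma 2.4(ii),

$$\|x-Sx\|\le\varepsilon\|x_l-x^*\|\le\varepsilon\|y_l-x^*\|\le\varepsilon\|x^*\|.$$

By Lemma 2.4(iii), applied on $H$ with $z=\bar c_l$,

$$\|x\|\le\Phi_l+\frac2\varepsilon\|\bar c_l-\bar S\bar c_l\|\le(1+\varepsilon)\|x^*\|.$$

Hence $x$ is an $\varepsilon$-solution. □

**Remark 3.10** By Lemma 2.3, running either algorithm with accuracies $\varepsilon_n\to0$ produces a sequence converging strongly to $x^*$. The two sides of (1.5) agree up to constants when $\ln M$ is at least of order $\varepsilon^{-1/2}$. For smaller $M$ they differ by the factor $\ln(e/(\varepsilon L^2))$, which we have not removed. The lower bound is proved only for deterministic algorithms, and it does not cover methods that are given further information on $C$, such as an interior ball or a linear minimization oracle.
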